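# Blind Learning of Multitask Graph Filters and Their Graph from Output Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work asks whether a multitask graph filter can be learned when its input is never observed. We consider the node-variant FIR model in which each graph shift takes one time slot, driven by white noise. For a known shift operator of any of the usual types, and three or more taps, we prove that the output covariances determine every filter of exact order, up to sign symmetries, if and only if the operator is not energy preserving. No minimum-phase, sparsity or non-Gaussianity condition is involved. On bounded-degree graphs, a local estimator recovers all coefficients from $O(\log N)$ samples. We then drop the knowledge of the graph. For Laplacian shifts, under explicit mild conditions, the covariances determine the edges, the weights, the order, the filter of every node, and all input and noise variances, up to two scale factors. Finally, for general symmetric shifts and known noise variances, the graph is determined for almost every node-variant filter.

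## I. Introduction

Graph filters describe how signals spread over a network. Their coefficients may vary from node to node [2], and a model for streaming data should charge one time slot for each hop [3], [4]. Hua, Nassif, Richard, Wang and Sayed [1] combine these two features and learn the resulting multitask filter by diffusion LMS. Their main obstacle is that the usual shift operators do not preserve energy, which they counter by preconditioning. They need both the input and the shift operator, and leave the estimation of the latter for future work.

We ask whether the output alone is enough. At first sight it is not. A generic $N\times N$ FIR system of degree $n$ shares its output spectrum with exponentially many others, obtained by reflecting zeros across the unit circle, and each of them can also be rotated. We show that the model of [1] escapes this ambiguity, and that the reason is precisely the failure of the shift to preserve energy.

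*Related works:* Blind identification of graph filters has mostly been studied for instantaneous, node-invariant models. It relies on sparse inputs [5], on several filters with a common input [6], or on known nonstationary input statistics [7]. An instantaneous node-variant filter is fitted to an output covariance in [8]. When the graph is unknown, a white input reveals only the eigenvectors of the shift, and priors must supply the eigenvalues [9]. The extensions in [10], [11] use additional knowledge of the inputs. The output-only method of [12] concerns autoregressive models, which are minimum phase by construction.

Zero reflection for vector moving averages is described in [13], and is commonly resolved through non-Gaussianity [14], [15]. Two earlier results are closest to ours. Hayden, Yuan and Gonçalves [16] prove that continuous-time networks driven by hidden white noise are identifiable when they are minimum phase, and show that uniqueness can fail otherwise. Mallat and Waldspurger [17, Thm. 2.7] prove that a polynomial is determined, up to a phase, by its modulus on two concentric circles. This is essentially the noiseless, node-invariant case of Theorem 1 below. It does not apply to node-variant filters, which the graph Fourier transform does not diagonalize.

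*Contributions:* We characterize the known shifts for which all multitask filters can be identified blindly, in the presence of unknown noise. We give a local estimator whose sample size is logarithmic in the network size. For Laplacians, we settle the identifiability of the joint problem raised in [1], without using the input. We obtain a generic counterpart for other symmetric shifts, including adjacency matrices. All results cover Gaussian signals and non-minimum-phase filters.

Section II states the problem and solves it for a known shift. Section III analyzes the distributed estimator. Sections IV and V treat unknown Laplacians and unknown general shifts. Section VI gives two examples.

**Notations:** The vector of ones is $\mathbf 1$, the $k$-th unit vector is $e_k$, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The pseudoinverse is $X^+$ and the spectral norm is $\|X\|$. A *sign matrix* is diagonal with entries $\pm1$. For a rational matrix, $F^\sharp(z)=F(1/z)^\top$. The hop distance is $d(k,\ell)$.

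## II. Problem Formulation and Centralized Solution

### A. Graph filter and data model

The shift $S$ is a real symmetric $N\times N$ matrix, $N\ge2$, whose nonzero off-diagonal entries define a connected graph. Consequently, a diagonal matrix that commutes with $S$ is a multiple of $I$, and no power of $S$ has a zero row. As in [1], a filter with $M=n+1$ real taps per node produces

$$y(i)=\sum_{m=0}^{n}D_mS^m x(i-m)+v(i),\qquad D_m=\operatorname{diag}(h_{1,m},\dots,h_{N,m}).\tag{1}$$

Nodes with the same taps form a *cluster*. Only $y$ is observed.

**Assumption 1 (white signals).** The processes $x$ and $v$ are zero-mean, temporally white and mutually uncorrelated. Their covariances $\Sigma=\operatorname{diag}(\sigma_k^2)\succ0$ and $R_v\succeq0$ are diagonal.

**Assumption 2 (exact order).** We have $n\ge1$, and $D_0$ and $D_n$ are invertible.

A *model* is a choice of $S,n,(D_m),\Sigma,R_v$ satisfying these assumptions. Put $G_m=D_mS^m$ and $H(z)=\sum_m G_mz^m$. For $\tau\ge0$,

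$$R(\tau)\triangleq\mathbb E\{y(i)y^\top(i-\tau)\}=\sum_{m=0}^{n-\tau}G_{m+\tau}\Sigma G_m^\top+\delta_{\tau0}R_v.\tag{2}$$

Two models are *equivalent* if all their matrices $R(\tau)$ agree. For Gaussian signals, this means that their outputs have the same law. The second model is marked by a tilde. Since $R(n)=D_nS^n\Sigma D_0\neq0$ is the last nonzero covariance, equivalent models have the same order.

The scale of $S$ can be absorbed into the taps. We therefore call $S$ *energy preserving* if all its nonzero eigenvalues have the same modulus.

### B. Centralized solution

In this section and the next, $S$ is known and $\Sigma=I$.

**Assumption 3 (usual shifts).** The matrix $S$ is positive semidefinite, or has nonnegative entries, or has an irreducible square.

This covers the Laplacian, the adjacency matrix and their symmetric normalizations. Let $\mathcal A$ be the algebra of diagonal matrices commuting with $S^2$. If $S^2$ is irreducible, then $\mathcal A=\mathbb RI$. The same holds if $S\succeq0$, since $S$ is then a polynomial in $S^2$.

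A nonnegative $S$ has a reducible square only when its graph is bipartite without loops. In this *bipartite case*, $\mathcal A=\operatorname{span}(I,J_0)$, where $J_0$ is the sign matrix of the bipartition and $SJ_0=-J_0S$. In all cases,

$$S^m\mathcal A=\mathcal AS^m\qquad(m\ge0).\tag{3}$$

Hence $HC$ is again a filter of the form (1) for $C\in\mathcal A$. It is equivalent to $H$ when $C$ is a sign matrix, that is, $C=\pm I$ or, in the bipartite case, $C=\pm J_0$.

**Lemma 1 (Separation of powers).** *Let Assumption 3 hold. Let $a,b\ge1$ have the same parity, and let $AS^a=S^bB$ with $A,B$ diagonal. Then $A,B\in\mathcal A$. If $a\ne b$ and $S$ is not energy preserving, then $A=B=0$.*

*Proof.* The matrices $AS^{a+b}=S^bBS^b$ and $S^{a+b}B=S^aAS^a$ are symmetric. Thus $A$ and $B$ commute with $S^{a+b}$. As $a+b$ is even, $S^2$ is a polynomial in $S^{a+b}$, so $A,B\in\mathcal A$.

By (3), $S^bB=B'S^b$ with $B'\in\mathcal A$. If $u$ is an eigenvector of $S$ with eigenvalue $\lambda\neq0$, then $(A-|\lambda|^{b-a}B')u=0$. No nonzero element of $\mathcal A$ annihilates $u$: in the bipartite case, $u$ would be supported on one side and $Su$ on the other. Hence $A=|\lambda|^{b-a}B'$. Two different values of $|\lambda|$ give $A=B'=0$, and then $B=0$. ∎

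**Theorem 1 (Blind identifiability).** *Let Assumption 3 hold, and consider models with shift $S$ and $\Sigma=I$.*

1. *If $S$ is not energy preserving, any two equivalent models satisfy $\tilde R_v=R_v$ and $\tilde H=HC$ for a sign matrix $C\in\mathcal A$.*
2. *If $S$ is energy preserving, this fails for every $n\ge2$, even among noiseless node-invariant filters.*

*Proof.* 1) Lag $n$ gives $(D_n^{-1}\tilde D_n)S^n=S^nC$, where $C=D_0\tilde D_0^{-1}$. By Lemma 1, $C\in\mathcal A$. Set $F_m=\tilde G_mC^{-1}$ and $K_m=\tilde G_mC$. By (3), each is a diagonal matrix times $S^m$. Moreover,

$$F_n=G_n,\qquad K_0=G_0,\qquad \tilde G_{m'}\tilde G_m^\top=F_{m'}K_m^\top .$$

We show by induction that $F_{n-j}=G_{n-j}$ and $K_j=G_j$ for $1\le j\le n-1$. At lag $n-j$, all terms of (2) except the first and the last already agree. Therefore

$$(F_{n-j}-G_{n-j})D_0+D_nS^n(K_j-G_j)^\top=0.\tag{4}$$

Multiplying by $D_n^{-1}$ on the left and $D_0^{-1}$ on the right gives an identity $AS^{n-j}=S^{n+j}B$ with $A,B$ diagonal. By Lemma 1, both terms of (4) vanish.

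At lag $0$, the terms with $1\le m\le n-1$ now agree. The terms with $m=0$ and the noise terms are diagonal. Since $K_n=G_nC^2$, the matrix $S^n(C^2-I)S^n$ must be diagonal. By (3), it equals $C'S^{2n}$ with $C'\in\mathcal A$.

If $C^2\neq I$, then $C'\ne0$, so some $e_k$ is an eigenvector of $S^{2n}$, hence of $S^2$. Thus $e_ke_k^\top\in\mathcal A$. This happens only in the bipartite case, with $\{k\}$ as one side. The graph is then a star with nonzero eigenvalues $\pm\lambda$, so $S$ is energy preserving, a contradiction. Hence $C^2=I$ and $\tilde H=HC$. Lag $0$ finally gives $\tilde R_v=R_v$.

2) Scale $S$ so that its eigenvalues lie in $\{0,\pm1\}$, and let

$$h_\pm(\zeta)=(1\pm2\zeta)(1\mp\zeta/2)(1+\zeta)^{n-2}.\tag{5}$$

These two polynomials have the same modulus at $0$ and on the unit circle. The filters $h_+(zS)$ and $h_-(zS)$ therefore have the same output spectrum. They are different but agree at $z=0$, so no sign matrix relates them. ∎

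The proof is constructive. One factors $R(n)$, solves $n-1$ linear systems with $2N$ unknowns each, and reads the remaining scale from the off-diagonal part of $R(0)$.

## III. Distributed Strategy and Performance Analysis

### A. Local estimator

Suppose that $n$ is known, that the nonzero off-diagonal entries of $S$ share one sign, and that every node has another node at distance $2n$. If $d(\ell,k)=n+m$ with $0\le m\le n$, only one term of (2) contributes to $[R(n-m)]_{\ell k}$. Thus

$$c_{\ell k}\triangleq\frac{[R(n-m)]_{\ell k}}{[S^{n+m}]_{\ell k}}=h_{\ell,n}h_{k,m}.\tag{6}$$

The denominator is nonzero because all shortest paths contribute with the same sign. Replacing covariances by running averages gives the following strategy.

1. Node $k$ selects a node $q$ at distance $2n$ and the midpoint $p$ of a shortest path to it. It computes $|h_{k,n}|=|c_{kq}c_{kp}/c_{qp}|^{1/2}$.
2. Form a bipartite graph on the unknowns $h_{k,n}$ and $h_{\ell,0}$, with an edge of weight $|[S^n]_{k\ell}|$ whenever this is nonzero. Along a maximum-weight spanning forest, propagate the signs of $h_{k,n}h_{\ell,0}=[R(n)]_{k\ell}/[S^n]_{k\ell}$, starting from one arbitrary sign per tree.
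3. For each $m<n$, node $k$ selects $\ell$ at distance $n+m$ and sets $h_{k,m}=c_{\ell k}/h_{\ell,n}$.

At most $(n+5)N$ averages are maintained, each between nodes at most $2n$ hops apart. Only the sign bits of Step 2 travel farther.

### B. Finite-sample behavior

**Theorem 2 (Logarithmic sample size).** *In the above setting, let $x,v$ be jointly Gaussian and let $S$ be nonnegative or positive semidefinite. Suppose that, for some $\gamma\in(0,1]$,*

- *$\|S\|\le1$ and the nonzero entries of $S$ have modulus at least $\gamma$;*
- *$|h_{k,0}|,|h_{k,n}|\ge\gamma$, and all taps and noise standard deviations have modulus at most $1/\gamma$.*

*There is a constant $c=c(n,\gamma)$ with the following property. For $\epsilon,\delta\in(0,1)$ and $T\ge c\,\epsilon^{-2}\log(N/\delta)$ samples, with probability at least $1-\delta$, all estimated taps are within $\epsilon$ of those of $HC$, for one sign matrix $C\in\mathcal A$.*

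*Proof.* All constants below depend only on $n$ and $\gamma$. With exact covariances, Step 2 returns $AD_n$ and $CD_0$, where $A,C$ are sign matrices with $AS^n=S^nC$. By Lemma 1, $C\in\mathcal A$, and Step 3 returns the taps of $HC$.

We next bound the weights in the forest below by a constant $\eta>0$. For nonnegative $S$, take $\eta=\gamma^n$. For $S\succeq0$, it suffices to show that the edges of weight at least $\eta$ connect the bipartite graph. First, $[S^n]_{kk}\ge s_{kk}^n\ge\gamma^n$ by Jensen's inequality. Second, fix a polynomial $f$ with $|f(t)-t^{1/n}|\le\gamma/2$ on $[0,1]$. For adjacent nodes $k,\ell$ we get $|[f(S^n)]_{k\ell}|\ge\gamma/2$.

Each row of $S$ has at most $\gamma^{-2}$ nonzero entries. Hence $[f(S^n)]_{k\ell}$ is a combination, with bounded coefficients, of boundedly many products of entries of $S^n$ along walks from $k$ to $\ell$. All factors have modulus at most $1$, so on one walk they are all bounded below. This proves the bound on the weights.

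The denominators in (6) have modulus at least $\gamma^{2n}$, and $|c_{kq}|,|c_{kp}|,|c_{qp}|\ge\gamma^2$. It follows that, for a small constant $c_1$, covariance errors below $c_1\epsilon$ leave all signs correct and cause tap errors below $\epsilon$.

Each $y_k(i)$ is Gaussian with variance at most $(n+2)/\gamma^2$. The products $y_\ell(i)y_k(i-\tau)$, $0\le\tau\le n$, are thus uniformly sub-exponential, and they are i.i.d. along each residue class of $i$ modulo $2n+1$. Apply Bernstein's inequality [18, Thm. 2.8.1] to each class. An average then errs by more than $c_1\epsilon$ with probability at most $2(2n+1)e^{-c_2T\epsilon^2}$. A union bound over the $(n+5)N$ averages concludes the proof. ∎

Outside the bipartite case, $C=\pm I$. Thresholding tap differences at $2\epsilon$ then recovers the clusters exactly, provided that distinct clusters differ by more than $4\epsilon$ in some tap.

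## IV. Joint Learning of the Laplacian and the Filters

The shift is now the unknown combinatorial Laplacian $L$ of a connected graph with positive weights, and $\Sigma$ is unknown too. The output covariances are unchanged by

$$\tilde L=aL,\qquad \tilde D_m=b\,a^{-m}D_m,\qquad\tilde\Sigma=b^{-2}\Sigma,\qquad\tilde R_v=R_v,\tag{7}$$

for $a>0$ and $b\neq0$.

**Theorem 3 (Unknown Laplacian).** *Two equivalent models with Laplacian shifts are related by (7) in each of the following cases.*

- *(a) Both $\Sigma$ and $\tilde\Sigma$ are multiples of $I$, and the first graph is not a complete graph with equal weights.*
- *(b) The first graph has diameter at least $3$, and $D_1$ is invertible.*

In case (b), no further condition is placed on the second model. By Theorem 1, the exception in (a) is necessary for $n\ge2$.

*Proof.* The left and right kernels of $R(n)=D_nL^n\Sigma D_0$ are spanned by $D_n^{-1}\mathbf 1$ and $(\Sigma D_0)^{-1}\mathbf 1$. Hence $\tilde D_n\propto D_n$ and $\tilde\Sigma\tilde D_0\propto\Sigma D_0$, so that $\tilde L^n\propto L^n$. Positive semidefinite roots are unique, so $\tilde L\propto L$. After applying (7) to the second model, we may assume

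$$\tilde L=L,\qquad\tilde D_n=D_n,\qquad\tilde\Sigma\tilde D_0=\Sigma D_0 .$$

A Laplacian is energy preserving only if it is a multiple of $\Pi$, which is the complete graph with equal weights. Case (a) thus follows from Theorem 1, once the input standard deviations are absorbed into the taps.

For case (b), let $K_m=G_m\Sigma$ and $\tilde K_m=\tilde G_m\tilde\Sigma$. We prove by induction that $\tilde G_{n-j}=G_{n-j}$ and $\tilde K_j=K_j$ for $1\le j\le n-1$. As in (4), lag $n-j$ gives $AL^{n-j}+L^nW=0$, where

$$A=D_n^{-1}(\tilde D_{n-j}-D_{n-j}),\qquad W=(\tilde\Sigma L^j\tilde D_j-\Sigma L^jD_j)K_0^{-1}.$$

Multiplying on the left by $\mathbf 1^\top$ shows that $A\mathbf 1\in\ker L$, so $A=\alpha I$. Multiplying instead by $(L^+)^{n-j}$ then gives

$$L^jW=-\alpha\Pi.\tag{8}$$

We must show that $\alpha=0$ and $W=0$.

*The step $j=1$.* Here $W_{k\ell}=0$ when $d(k,\ell)\ge2$. So $LW$ vanishes at a pair of nodes at distance $3$, where $\Pi$ does not, and $\alpha=0$. Each column of $W$ is then constant. It also contains a zero, since no node is adjacent to all others. Thus $W=0$, that is, $\tilde\Sigma L\tilde D_1=\Sigma LD_1$. Column $\ell$ of this identity, with $h_{\ell,1}\ne0$, shows that $\tilde\sigma_k^2/\sigma_k^2$ takes one value on $\ell$ and its neighbors. By connectedness, $\tilde\Sigma\propto\Sigma$.

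*The steps $j\ge2$.* Now $W=\Sigma L^jB$ with $B$ diagonal. Applying (8) to $\mathbf 1$ gives $B\mathbf 1\in\ker(L^j\Sigma L^j)=\ker L$, so $B=\beta I$. Suppose that $\beta\neq0$. Then $L^j\Sigma L^j=\kappa\Pi$ with $\kappa>0$, and hence

$$L^{2j}=\kappa(\Pi\Sigma\Pi)^+=\kappa\Big(\Sigma^{-1}-\frac{uu^\top}{\mathbf 1^\top u}\Big),\qquad u=\Sigma^{-1}\mathbf 1 .$$

All off-diagonal entries on the right are negative. For large $t$, we can therefore write $L^{2j}=t(I-P)$, where $P$ has positive entries and spectrum in $[0,1]$. The binomial series gives

$$L=t^{1/(2j)}\Big(I-\sum_{r\ge1}b_rP^r\Big),\qquad b_r>0 .$$

The graph is then complete, a contradiction. Thus $\beta=0$, $W=0$ and $\alpha=0$.

*Lag $0$.* As in Theorem 1, $L^n(\tilde\Sigma-\Sigma)L^n$ must be diagonal. It annihilates $\mathbf 1$, so it is zero, and $\Pi(\tilde\Sigma-\Sigma)\Pi=0$. For distinct nodes $k,\ell,\ell'$, this yields

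$$\tilde\sigma_k^2-\sigma_k^2=(e_k-e_\ell)^\top(\tilde\Sigma-\Sigma)(e_k-e_{\ell'})=0 .$$

Hence $\tilde\Sigma=\Sigma$, all taps agree, and $\tilde R_v=R_v$. ∎

On larger graphs the input need not be white.

**Corollary 1 (Unknown input color).** *Let the input have spectral density $q(\omega)\Sigma$, where the scalar function $q>0$ is unknown and has mean one. Consider two Laplacian models with the same output spectrum and the same $R_v$. Suppose that their diameters are at least $\max(3,2n)$ and $2\tilde n$, respectively, and that $D_1$ is invertible. Then $\tilde q=q$ almost everywhere, and (7) holds.*

*Proof.* On the unit circle, $q\,H\Sigma H^\sharp=\tilde q\,\tilde H\tilde\Sigma\tilde H^\sharp$. If $d(k,\ell)=2n$, the $(k,\ell)$ entry of $H\Sigma H^\sharp$ is the nonzero constant $h_{k,n}h_{\ell,n}[L^n\Sigma L^n]_{k\ell}$. So $q/\tilde q$ is a trigonometric polynomial, and so is $\tilde q/q$ by symmetry. This ratio is therefore a monomial. Being positive, it is constant, and it equals $1$ by normalization. Theorem 3 now applies. ∎

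## V. General Shifts and Hybrid Node-Varying Filters

A general shift has no known null vector. We use instead the fact that $H(0)$ is diagonal, since nothing crosses an edge in zero time.

Fix $S$, $n$, and a partition of the nodes into $Q$ clusters. Assumption 3 is not needed. Let $\theta\in\mathbb R^{QM}$ collect the cluster taps, let $\sigma=(\sigma_k)$, and put $F(z)=H(z)\operatorname{diag}(\sigma)$.

**Theorem 4 (Unique spectral factor).** *Suppose that $S^2$ is not a multiple of $I$. Suppose also that $Q=N$, or that the nonzero eigenvalues of $S$ are simple. There is a polynomial $\Psi(\theta,\sigma)$, with $\Psi(\cdot,\mathbf 1)\not\equiv0$, such that the following holds whenever $\Psi(\theta,\sigma)\ne0$. If $\tilde F$ is a real $N\times N$ polynomial matrix, $\tilde F(0)$ is diagonal and invertible, and $\tilde F\tilde F^\sharp=FF^\sharp$, then $\tilde F=FJ$ for a sign matrix $J$.*

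*Proof.* Let $\nu=n\operatorname{rank}S$. The polynomial $\det F$ has degree at most $\nu$, because $H(z)$ is constant in $z$ on $\ker S$. Call $(\theta,\sigma)$ *regular* if $\det F$ has degree $\nu$ and its zeros $z_1,\dots,z_\nu$ are nonzero, distinct, and satisfy $z_az_b\neq1$ for all $a,b$.

*Step 1: Reflections.* This step uses the classical Blaschke construction [13]. Let $K$ be a polynomial matrix, let $w\ne0,\pm1$ be a simple zero of $\det K$, and let $u$ span $\ker K(w)$. If $u^\top u\ne0$, define the *reflection*

$$K'(z)=K(z)\Big(I-P+\frac{1-wz}{z-w}P\Big),\qquad P=\frac{uu^\top}{u^\top u}.\tag{9}$$

No complex conjugates are taken. The matrix $K'$ is polynomial, $K'K'^\sharp=KK^\sharp$, and the zero $w$ of the determinant is replaced by $1/w$.

For a sequence $\pi$ of distinct indices, let $F_\pi$ result from reflecting the corresponding zeros of $\det F$ in order. Call a regular parameter *good* if every $F_\pi$ is defined, and $F_\pi(0)F_\pi(0)^\top$ is non-diagonal whenever $\pi\neq\emptyset$.

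We claim that the conclusion holds at good parameters. Taking determinants in $\tilde F\tilde F^\sharp=FF^\sharp$ shows that the zero set $\mathcal Z$ of $\det\tilde F$ consists of exactly one point from each pair $\{z_a,1/z_a\}$. Choose $\pi$ so that $\det F_\pi$ has zero set $\mathcal Z$, and let

$$U=F_\pi^{-1}\tilde F=F_\pi^\sharp(\tilde F^\sharp)^{-1}.$$

The first expression is holomorphic on $\mathbb C\setminus\mathcal Z$. The second is holomorphic at the points of $\mathcal Z$ and at infinity. Hence $U$ is constant, and $UU^\top=I$. Then $F_\pi(0)F_\pi(0)^\top=\tilde F(0)\tilde F(0)^\top$ is diagonal, so $\pi=\emptyset$. Thus $U=F(0)^{-1}\tilde F(0)$ is a sign matrix.

*Step 2: An algebraic condition.* In (9), the adjugate $X=\operatorname{adj}K(w)$ has rank one and column space spanned by $u$. Put $Y=XX^\top$ and $t=\operatorname{Tr}Y$. If $t\neq0$, the reflection is defined, $P=Y/t$, and

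$$tK'(z)=K(z)(tI-Y)+(1-wz)\frac{K(z)-K(w)}{z-w}\,Y .$$

The right side is polynomial in $w$ and in the coefficients of $K$. Iterate it along $\pi$, starting from $F$. Denote the result by $\hat F_\pi$ and the last trace by $t_\pi$. The expression

$$\prod_a z_a\prod_{a\ne b}(z_a-z_b)\prod_{a,b}(1-z_az_b)\prod_{\pi\ne\emptyset}\Big(t_\pi\sum_{k\ne\ell}\big[\hat F_\pi(0)\hat F_\pi(0)^\top\big]_{k\ell}^2\Big)$$

is polynomial in $(\theta,\sigma,z_1,\dots,z_\nu)$ and symmetric in the $z_a$. Multiply it by a high power of the coefficient of $z^\nu$ in $\det F$. By Vieta's formulas, we obtain a real polynomial $\Psi(\theta,\sigma)$ divisible by that coefficient.

If $\Psi\ne0$, the parameter is good. Conversely, $\Psi\neq0$ at a good real parameter with only real zeros, because the traces and the sums of squares are then positive. It remains to find one such parameter with $\sigma=\mathbf 1$.

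*Step 3: A family with real zeros.* Let $\lambda_j$ be the distinct nonzero eigenvalues of $S$, with multiplicities $m_j$ and orthonormal eigenbases $V_j$. Choose $\zeta_1,\dots,\zeta_n>\|S\|$ so that no nontrivial rational combination of the $\log\zeta_i$ lies in the rational span of the $\log|\lambda_j|$. Put $h(\zeta)=\prod_i(1-\zeta/\zeta_i)$. The numbers $w_{ij}=\zeta_i/\lambda_j$ are real, distinct, and of modulus greater than $1$.

Choose a real diagonal $\Delta$, constant on clusters, such that each $V_j^\top\Delta V_j$ has simple eigenvalues. This is automatic if all $m_j=1$. If $Q=N$, note that $\det(tI-V_j^\top\Delta V_j)$ has degree at most one in each entry of $\Delta$. A repeated factor could therefore involve only $t$. Taking $\Delta=cI$, it would divide $(t-c)^{m_j}$ for every $c$, which is impossible. The discriminants in $t$ are thus nonzero polynomials, and almost every $\Delta$ works.

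Let $F^\epsilon(z)=h(zS)+\epsilon\Delta$, which belongs to our family. A Schur complement in the eigenbasis gives, as $\epsilon\to0$,

$$\epsilon^{-m_j}\det F^\epsilon(w_{ij}+\epsilon t)\to\kappa_{ij}\det\big(t\lambda_jh'(\zeta_i)I+V_j^\top\Delta V_j\big),\qquad\kappa_{ij}\ne0 .$$

The limit has $m_j$ simple real zeros in $t$. By sign changes, $\det F^\epsilon$ has $m_j$ distinct real zeros near each $w_{ij}$ for small $\epsilon>0$. These account for all $\nu$ zeros. So $F^\epsilon$ is regular, and all its reflections are real and defined.

*Step 4: The family is good for small $\epsilon$.* Suppose not, along a sequence $\epsilon\to0$. Pass to a subsequence on which the offending $\pi$ has a fixed length $r\ge1$, and on which the reflected zeros and the orthogonal projectors in (9) converge. In the limit we obtain polynomial matrices $K^{(0)}=h(zS),K^{(1)},\dots,K^{(r)}$. They are linked by formula (9), with points $w_s\in\{w_{ij}\}$ and rank-one projectors $P_s$ satisfying $K^{(s-1)}(w_s)P_s=0$. The matrix $\Omega=K^{(r)}(0)K^{(r)}(0)^\top$ is diagonal.

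By induction, each $K^{(s)}$ is block diagonal with respect to the eigenspaces of $S$, equals the identity on $\ker S$, and has its $j$-th block singular only at points $w_{ij}^{\pm1}$. Indeed, if $w_s=w_{ij}$, only block $j$ of $K^{(s-1)}(w_s)$ can be singular, so the range of $P_s$ lies in that eigenspace.

Thus $\Omega$ commutes with $S$, and $\Omega=\omega I$. Let $r_{ij}$ count the reflections at $w_{ij}$. The determinant of block $j$ gives

$$\tfrac12\log\omega=\sum_{i=1}^n\frac{r_{ij}}{m_j}\big(\log|\lambda_j|-\log\zeta_i\big)\qquad\text{for every }j .$$

Some $r_{ij}$ is positive, so $\omega<1$. Since $\Omega$ is the identity on $\ker S$, this kernel is trivial. By the choice of the $\zeta_i$, each ratio $r_{ij}/m_j$ is independent of $j$. These ratios have a positive sum over $i$, so $|\lambda_j|$ is independent of $j$ as well. Then $S^2$ is a multiple of $I$, a contradiction. ∎

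**Corollary 2 (Unknown symmetric shift).** *Under the hypotheses of Theorem 4, the following holds for almost every $(\theta,\sigma)$, and for almost every $\theta$ when $\sigma=\mathbf 1$. Every equivalent model with $\tilde R_v=R_v$ has the same edges. If $\tilde\Sigma=\Sigma$, then*

$$\tilde S=aJSJ,\qquad\tilde D_m=a^{-m}JD_m,$$

*for some $a\neq0$ and some sign matrix $J$. If $n\ge2$ and $S$ is invertible, then $\tilde S\propto JSJ$ holds without any knowledge of $\Sigma$.*

The matrix $J$ accounts for the unobservable signs of the inputs. If both shifts are nonnegative, as adjacency matrices are, $\tilde S\propto JSJ$ reduces to $\tilde S\propto S$.

*Proof.* Theorem 4 gives $\tilde D_m\tilde S^m=D_mS^mE$, with $E=\Sigma^{1/2}J\tilde\Sigma^{-1/2}$. For almost every $\theta$ all $D_m$ are invertible, and then so are all $\tilde D_m$. For $m=1$ we get $\tilde S=A\,ESE$ with $A$ diagonal. Since $\tilde S$ is symmetric, $A$ commutes with $ESE$, so $A=aI$. The edges therefore agree. If $\tilde\Sigma=\Sigma$, then $E=J$, and the stated relations follow.

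If $S$ is invertible, the case $m=2$ gives $A'SE^2=S$ with $A'$ diagonal. Hence $|E_{kk}E_{\ell\ell}|$ takes one value over the nonzero entries $s_{k\ell}$ of each row. By symmetry and connectedness, it takes one value over all nonzero entries. Thus $ESE\propto JSJ$. ∎

## VI. Examples

*Role of energy preservation.* For $n=2$, the filters (5) have taps $(1,\pm\frac32,-1)$. On any graph, with $\Sigma=I$ and equal noise, they share $R(0)$ and $R(2)$, while

$$R(1)=\pm\tfrac32(S-S^3).$$

They are distinguishable exactly when $S^3\ne S$. All the information that separates them comes from eigenvalues outside $\{0,\pm1\}$.

*Role of the delay.* For small $\alpha>0$, we have $(I-\alpha L)^2=I-\tilde L$, where $\tilde L$ is the Laplacian of a graph joining all nodes within two hops. In the instantaneous model, a three-tap filter on $L$ thus equals a two-tap filter on $\tilde L$, and even input-output data cannot separate the two graphs. With one time slot per hop, Theorem 3 separates them from the output alone, whenever the original graph is not complete.

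## VII. Conclusion

Multitask graph filters with one time slot per hop were shown to be identifiable from their output covariances. For a known shift and at least three taps, the exact condition is the lack of energy preservation that motivates preconditioning in [1]. A local estimator with logarithmic sample size was given, and the graph itself was shown to be identifiable.

Some questions remain. Theorem 4 is generic, gives no efficient algorithm, and is applied with known noise variances. The finite-sample bound requires a known graph. Filters whose order varies across nodes are also not covered.

## References

[1] F. Hua, R. Nassif, C. Richard, H. Wang, and A. H. Sayed, "Online distributed learning over graphs with multitask graph-filter models," *IEEE Trans. Signal Inf. Process. Netw.*, 2020, arXiv:1912.05805.

[2] S. Segarra, A. G. Marques, and A. Ribeiro, "Optimal graph-filter design and applications to distributed linear network operators," *IEEE Trans. Signal Process.*, 2017.

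[3] E. Isufi, G. Leus, and P. Banelli, "2-dimensional finite impulse response graph-temporal filters," in *Proc. IEEE GlobalSIP*, 2016.

[4] R. Nassif, C. Richard, J. Chen, and A. H. Sayed, "Distributed diffusion adaptation over graph signals," in *Proc. IEEE ICASSP*, 2018.

[5] S. Segarra, G. Mateos, A. G. Marques, and A. Ribeiro, "Blind identification of graph filters," *IEEE Trans. Signal Process.*, 2017.

[6] Y. Zhu, F. J. Iglesias, A. G. Marques, and S. Segarra, "Estimating network processes via blind identification of multiple graph filters," arXiv:1909.12980.

[7] A. Zare, Y. Shi, and Q. Sun, "Blind deconvolution of nonstationary graph signals over shift-invariant channels," arXiv:2508.17210.

[8] A. Natali and G. Leus, "A generalization of the convolution theorem and its connections to non-stationarity and the graph frequency domain," arXiv:2312.16922.

[9] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

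[10] R. Shafipour, S. Segarra, A. G. Marques, and G. Mateos, "Identifying the topology of undirected networks from diffused non-stationary graph signals," arXiv:1801.03862.

[11] R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques, and G. Mateos, "Directed graph topology inference via graph filter identification," arXiv:2606.27455.

[12] J. Mei and J. M. F. Moura, "Signal processing on graphs: Causal modeling of unstructured data," *IEEE Trans. Signal Process.*, 2017.

[13] M. Lippi and L. Reichlin, "VAR analysis, nonfundamental representations, Blaschke matrices," *J. Econometrics*, 1994.

[14] C. Gouriéroux, A. Monfort, and J.-P. Renne, "Identification and estimation in non-fundamental structural VARMA models," *Rev. Econ. Stud.*, 2020.

[15] B. Funovits, "Identifiability and estimation of possibly non-invertible SVARMA models: The normalised canonical WHF parametrisation," *J. Econometrics*, 2024.

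[16] D. Hayden, Y. Yuan, and J. Gonçalves, "Network identifiability from intrinsic noise," *IEEE Trans. Autom. Control*, 2017, arXiv:1310.0375.

[17] S. Mallat and I. Waldspurger, "Phase retrieval for the Cauchy wavelet transform," *J. Fourier Anal. Appl.*, 2015, arXiv:1404.1183.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
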